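# Completeness of the NRB Verification Logic without Weakest Preconditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterises the structures over which the NRB logic for non-recursive programs is complete, among those that are *unbounded*: some deterministic program has runs through arbitrarily many configurations. Over an unbounded structure, completeness for deterministic programs implies completeness for programs with finite nondeterministic choice. Over other structures that implication can fail. Completeness turns out not to need weakest preconditions. There is a computable, finitely generated data type over which the logic is complete, although a counting loop has no weakest precondition. Its theory has the Turing degree of the halting problem, the least possible for a complete unbounded structure.

## 1 Introduction

NRB is a Hoare-style logic for imperative code that may end normally or by a **return**, a **break**, a **goto** or an exception. Breuer and Pickin [4] argue that it is complete for deterministic programs, and ask whether determinism is needed. They follow the method of Cook [5], which is to express the weakest precondition of each construct as an assertion. With their assertion language, linear integer arithmetic, the logic is in fact incomplete, because that language is decidable while the programs simulate counter machines. Obstructions of this kind are classical [5, 20]. They raise the question of what completeness really requires of the data, and in particular whether it requires weakest preconditions at all.

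Cook's sufficient condition, *expressiveness*, is very strong. Call a structure *unbounded* if some deterministic program over it has runs through arbitrarily many distinct configurations. By an argument going back to Lipton [13], an unbounded expressive structure interprets the natural numbers with addition and multiplication. The oracle that the logic consults about assertions therefore decides all of true arithmetic.

Bergstra and Tucker [2] showed that expressiveness is not necessary for completeness. Their examples, however, are nonstandard models of true arithmetic, which have the same theory, derivations and weakest preconditions as the expressive standard model. They also proved that completeness does imply expressiveness for computable structures with an enumeration. Rodríguez-Artalejo [16] proved that implication for a wide class of structures and drew attention to the difficulty of the general question. Bergstra and Tiuryn [1] found necessary conditions for completeness that are not sufficient. Related work makes a specification complete by adding symbols [3], or characterises the derivable triples proof-theoretically [12]. We know of no earlier structure over which Hoare's logic is complete while a weakest precondition is missing.

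Three results are proved here. Throughout, signatures are finite, subroutines are non-recursive, and nondeterministic choice is between finitely many statements.

1. Over an unbounded structure, completeness is equivalent to two definability conditions, and both already follow from completeness for deterministic programs. This answers the question of [4] positively for unbounded structures. An example shows that the answer is negative without that hypothesis.
2. Every consistent, finitely axiomatised extension of the fragment $I\Sigma_1$ of Peano arithmetic has a model over which the logic is complete and a counting loop has no weakest precondition. In the sense of Baire category, most completions of the theory behave in this way.
3. The same happens over a computable structure in which every element is the value of a closed term. No structure elementarily equivalent to it is expressive.

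The structures built for the last two results have theories of degree $0'$, the degree of the halting problem, and no complete unbounded structure has a theory of lower degree. They serve equally as examples for Hoare's logic of while-programs.

Section 2 gives the semantics and the rules. Sections 3, 4 and 5 prove the three results in order. Each develops its argument first and then records the conclusion as a theorem.

## 2 Semantic Model

Fix a structure $M$ of finite signature. Assertions and guards $b$ are first-order formulae, and expressions $e$ are terms. 'Definable' means definable without parameters unless we say otherwise.

The statements are those of [4], listed in Table 1, with conditional terms treated as abbreviations for guarded assignments. Every label is declared and is placed once. The body $[h]$ of a subroutine $h$ is left only by **return** or **throw**.

A statement ends in one of the *colours* $\mathbf N,\mathbf R,\mathbf B,\mathbf G_l,\mathbf E_k$. A postcondition $q$ has a component $q_\iota$ for each colour $\iota$, and $q[\iota\mapsto r]$ is the result of replacing that component by $r$.

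**Table 1.** The decomposition of $\{p\}\,P\,\{q\}$. Each use of a row has its own $r$.

| Statement | Decomposition |
|---|---|
| **skip**, **return**, **break**, **goto** $l$, **throw** $k$ | $p\longrightarrow q_\iota$, with $\iota=\mathbf N,\mathbf R,\mathbf B,\mathbf G_l,\mathbf E_k$ respectively |
| $x:=e$ | $p\xrightarrow{x:=e}q_{\mathbf N}$ |
| $b\to P$ | $p\xrightarrow{b}r$ and $\{r\}P\{q\}$ |
| $P\mid Q$ | $\{p\}P\{q\}$ and $\{p\}Q\{q\}$ |
| $P;Q$ | $\{p\}P\{q[\mathbf N\mapsto r]\}$ and $\{r\}Q\{q\}$ |
| **do** $P$ | $p\longrightarrow r$ and $\{r\}P\{q[\mathbf N\mapsto r,\mathbf B\mapsto q_{\mathbf N}]\}$ |
| $P:l$ | $\{p\}P\{q\}$ and $q_{\mathbf G_l}\longrightarrow q_{\mathbf N}$ |
| **label** $l.P$ | $\{p\}P\{q[\mathbf G_l\mapsto r]\}$ |
| **try** $P$ **catch**$(k)$ $Q$ | $\{p\}P\{q[\mathbf E_k\mapsto r]\}$ and $\{r\}Q\{q\}$ |
| **call** $h$ | $\{p\}[h]\{q[\mathbf R\mapsto q_{\mathbf N}]\}$ |

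The table has two readings. In the first, $p$, $q_\iota$ and $r$ are formulae, and each row is a deduction rule with its premises on the right. The arrows $p\longrightarrow r$, $p\xrightarrow{b}r$ and $p\xrightarrow{x:=e}r$ say that $M$ satisfies $p\Rightarrow r$, $p\land b\Rightarrow r$ and $p\Rightarrow r[e/x]$ respectively. These are the NRB rules of [4, Theorem 1], with weakening absorbed and the **goto** assumptions carried in the components $q_{\mathbf G_l}$. The rules for finite disjunction and conjunction add nothing, since derivations for the same program can be combined formula by formula.

In the second reading, $p$, $q_\iota$ and $r$ are nodes, each $r$ is fresh, and the arrows are the edges of a flowchart with entry $p$ and exits $q_\iota$. This gives the usual operational semantics. We use it at labels too, where [4] uses an approximation.

A *configuration* is a node together with values for the variables of the triple. A set of configurations is definable if it is given by a formula at each node. A triple determines a *system* $(\mathit{Init},\to,\mathit{Bad})$. Here $\to$ is the step relation, $\mathit{Init}$ consists of the entry configurations satisfying $p$, and $\mathit{Bad}$ consists of the exit configurations violating the relevant $q_\iota$.

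Write $\mathit{Reach}_n$ for the configurations reachable from $\mathit{Init}$ in at most $n$ steps, and $\mathit{Reach}$ for the union of these sets. The system is *safe*, and the triple is *true*, if $\mathit{Reach}$ misses $\mathit{Bad}$. An *invariant* is a set that contains $\mathit{Init}$, is closed under $\to$, and misses $\mathit{Bad}$. The logic amounts to the method of Floyd [6]:

**Proposition 1.** *A triple is derivable if and only if its system has a definable invariant. In particular, derivable triples are true.*

*Proof.* A derivation assigns a formula to every node so that every edge is a valid implication. Existentially quantifying any additional variables gives an invariant. Conversely, an invariant supplies formulae for the fresh nodes. No edge enters the entry or leaves an exit, so $p$ and the $q_\iota$ can be used at those nodes. ∎

**Definition 1.** The logic is *complete* over $M$ if every true triple is derivable. A *weakest precondition* of $P$ for $q$ is a formula $\rho$ such that, for every $p$, the triple $\{p\}P\{q\}$ is true exactly when $M\models p\Rightarrow\rho$. The structure is *expressive* if, for all $P$ and $q$, the set of initial states from which $P$ cannot violate $q$ is definable.

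An expressive structure has all weakest preconditions. The truth of a triple depends only on the theory $\mathrm{Th}(M)$, because for each $n$ a single sentence says that $\mathit{Reach}_n$ misses $\mathit{Bad}$. So if a weakest precondition is missing over $M$, then no structure elementarily equivalent to $M$ is expressive.

A program is *deterministic* if it uses choice only in the form $b\to P\mid\lnot b\to Q$. Its configurations then have at most one successor each. Every deterministic flowchart can be written as such a program using labels, so we describe auxiliary programs as flowcharts.

## 3 Completeness for nondeterministic programs

Suppose that $M$ is unbounded. Let $C$ be the set of configurations of a deterministic program that witnesses this. Let $g:C\to C$ be its successor map, with $gc=c$ when $c$ has no successor.

We use $g$ as a clock. A *reading* is a pair $u=(c,d)\in C^2$. Its value $|u|$ is the least $n$ with $g^nc=d$, or $\infty$ if there is none. Every natural number is the value of a reading, even if $g$ has no infinite orbit. Put $u^+=(c,gd)$. A set of readings is *inductive* if it contains every $(c,c)$ and is closed under $u\mapsto u^+$.

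The two conditions that replace expressiveness are these.

**(S)** For the system of every triple there is a family $(I_u)$ of sets of configurations, definable uniformly in the reading $u$, such that $I_u=\mathit{Reach}_{|u|}$ when $|u|<\infty$, and $I_u\supseteq\mathit{Reach}$ when $|u|=\infty$.

**(C)** Every definable set containing all the readings of finite value contains a definable inductive set.

Neither condition asks for the readings of finite value to form a definable set.

A flowchart can store finitely many configurations of other flowcharts, keeping their values in variables and their nodes in its control. When configurations are inputs, we use one flowchart for each choice of their nodes and treat that finite family as one. A flowchart can also count. If $c,gc,\dots,g^jc$ are distinct, a number $i\le j$ is represented by $g^ic$. Comparison and increment are immediate, and decrement is done by walking forward from $c$.

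The first step uses a familiar device (compare [2]), which is to run a computation twice and inspect the assertion in the middle.

**Proposition 2.** *Suppose the logic is complete for deterministic programs. Let $T$ be a deterministic flowchart that answers yes or no whenever it halts. Then some formula holds on all inputs with answer yes and fails on all inputs with answer no.*

*Proof.* Arrange that $T$ preserves its input and initialises its working variables from it. Run $T$, diverging on no and passing to a node $\mu$ on yes. From $\mu$ run $T$ again, diverging on yes and exiting on no. This flowchart never exits, so the triple with precondition $\top$ and postcondition $\bot$ has a definable invariant.

Take its formula at $\mu$ and existentially quantify the working variables. An input with answer yes reaches $\mu$, so it satisfies the result. For an input with answer no, every configuration at $\mu$ leads to the exit, so none is in the invariant. ∎

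**Necessity of (C).** Assume completeness for deterministic programs, and let the definable set $G$ contain the readings of finite value. Consider the flowchart that, given $c$, sets $d:=c$ and then repeats $d:=gd$ while $(c,d)\in G$. It never exits. An invariant for the postcondition $\bot$, taken at the head of the loop, is inductive and is contained in $G$.

**Necessity of (S).** Make the same assumption, and take any triple, deterministic or not. Regard the edges of its flowchart as maps $f_1,\dots,f_m$ on configurations, each being the identity where its edge cannot be taken. Number their composites by
$$F_0=\mathrm{id},\quad \lambda(0)=0,\qquad F_{mj+i}=F_j\circ f_i,\quad \lambda(mj+i)=\lambda(j)+1\quad(1\le i\le m).$$
Then $\lambda$ is nondecreasing and unbounded, and
$$\mathit{Reach}_n=\{F_j(s): s\in\mathit{Init},\ \lambda(j)\le n\}.$$
Both $\lambda(j)$ and $F_j(s)$ can be computed deterministically using counters that never exceed $j$.

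Let $T$ take as input configurations $s,t$ and readings $u$ and $v=(c,d)$. In round $j=0,1,\dots$ it holds $g^jc$, and $c,\dots,g^jc$ are known to be distinct, so it can count up to $j$. The round consists of three tests.

1. If $|u|<\lambda(j)$, answer no. This takes at most $\lambda(j)$ steps of the clock of $u$.
2. If $g^jc=d$, answer whether $F_j(s)=t$.
3. If $g^{j+1}c$ is among $c,\dots,g^jc$, answer no. Otherwise start the next round.

The flowchart halts whenever $|u|<\infty$. It answers yes exactly when $|v|<\infty$, $\lambda(|v|)\le|u|$ and $F_{|v|}(s)=t$. Let $E$ be the formula from Proposition 2. Since every natural number is the value of some $v$, the family
$$I_u=\{t:\exists s\in\mathit{Init}\ \exists v\ E(s,t,u,v)\}$$
satisfies (S).

**Sufficiency.** Assume (S) and (C), and take a true triple. Write $\mathrm{post}(X)$ for $X$ together with the successors of its members. Call a reading $u$ *regular* if $\mathrm{post}(I_u)\subseteq I_{u^+}$. Let $G$ be the definable set of readings $u$ such that

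- $I_u$ contains $\mathit{Init}$ and misses $\mathit{Bad}$, and
- there is a $c'$ such that $\mathrm{post}(I_u)\subseteq I_{(c',d')}$ for every irregular reading $(c',d')$.

Every reading $u$ of finite value $n$ lies in $G$. The first clause is clear. For the second, choose $c'$ with at least $n+2$ points in its orbit. A reading $(c',d')$ of value at most $n$ is then regular, and for any other we have $I_{(c',d')}\supseteq\mathit{Reach}_{n+1}=\mathrm{post}(I_u)$.

By (C) there is a definable inductive $K\subseteq G$. There are two cases.

*Case 1: for some $c$, every $(c,d)\in K$ is regular.* Take the union of the $I_{(c,d)}$ over all such $c$ and all $d$ with $(c,d)\in K$. It is closed under steps, by regularity and the inductiveness of $K$.

*Case 2: for every $c$, some $(c,d)\in K$ is irregular.* Take the union of all $I_u$ with $u\in K$. Given $u\in K$, let $c'$ be as in the definition of $G$, and choose an irregular $(c',d')\in K$. Then $\mathrm{post}(I_u)\subseteq I_{(c',d')}$, so this union too is closed under steps.

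In either case the union is definable, contains $\mathit{Init}$ and misses $\mathit{Bad}$. The triple is derivable by Proposition 1.

**Strength of the oracle.** Suppose the logic is complete. Given a counter machine, build a flowchart that simulates it from zero, keeps the counters on the orbit of its input $c$, and diverges if that orbit proves too short. Its triple with precondition $\top$ and postcondition $\bot$ is true exactly when the machine does not halt. Derivability is recursively enumerable in $\mathrm{Th}(M)$, and hence so is non-halting. Therefore $0'\le_T\mathrm{Th}(M)$.

**Structures that a program generates.** Say that a program *generates* $M$ if, started with every variable equal to a given constant, it can put any element of $M$ in a variable $x$. Finitely generated groups and rings with named generators have such programs.

Suppose the logic is complete, and apply (S) to a generating program. When $|u|<\infty$ the set $I_u$ is finite. When $|u|=\infty$ every element of the infinite set $M$ occurs in $I_u$ as a value of $x$. Thus $|u|<\infty$ is a definable condition, and (S) makes $\mathit{Reach}$ definable for every triple. Keeping a copy of the initial state in extra variables shows that $M$ is expressive.

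Together, these arguments prove:

**Theorem 1 (Characterisation).** *For an unbounded structure $M$ the following are equivalent:*

1. *NRB is complete over $M$ for deterministic programs;*
2. *NRB is complete over $M$ for all the programs of Table 1;*
3. *conditions (S) and (C) hold.*

*When they hold, $0'\le_T\mathrm{Th}(M)$. If, in addition, some program generates $M$, then $M$ is expressive.*

If $M$ is not unbounded, every deterministic program has $\mathit{Reach}=\mathit{Reach}_n$ for some $n$, so the first statement holds automatically. The second may then fail. The example uses torsion groups, as Stolboushkin and Taitslin [18] did to separate deterministic from nondeterministic dynamic logic.

**Proposition 3.** *There is a structure over which NRB is complete for deterministic programs and incomplete for nondeterministic ones.*

*Proof.* By Golod [8] there is an infinite group $\Gamma$ in which every element has finite order, and which has a finite symmetric generating set $a_1,\dots,a_m$. Let $M$ consist of two copies of $\Gamma$, with constants $o_1,o_2$ for their identities and an operation for right multiplication by each $a_i$.

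This structure eliminates quantifiers. An equation involving a quantified variable either is independent of its value or determines it, and finitely many nontrivial inequations exclude only finitely many values. In particular, definable subsets of $M$ are finite or cofinite. The triple
$$\{x=o_1\}\ \mathbf{do}\,(\mathbf{break}\mid x:=xa_1\mid\dots\mid x:=xa_m)\ \{\mathbf N\,(x\ne o_2)\}$$
is true. At the head of the loop, an invariant must contain the first copy of $\Gamma$ and miss the second, so it is not definable.

It remains to show that $M$ is not unbounded. Otherwise, by compactness, some deterministic program has an infinite run $s_0,s_1,\dots$ without repetition in an elementary extension. Its successor map $g$ acts continuously on the compact space of complete types of configurations. The set $\Omega$ of cluster points of the sequence of types of the $s_i$ is nonempty and closed, and $g\Omega=\Omega$.

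Let the *rank* of a type be the number of $\Gamma$-orbits that contain a variable but no constant. Let $\Omega'$ consist of the types of greatest rank in $\Omega$. An upper bound on rank is witnessed by finitely many equations, so $\Omega'$ is closed. Each member of $\Omega'$ is isolated in $\Omega'$ by finitely many equations linking the variables and constants that share an orbit. Hence $\Omega'$ is finite. A step cannot increase rank, so each member of $\Omega'$ has a preimage in $\Omega'$. It follows that $g^n\tau=\tau$ for some $\tau\in\Omega'$ and $n\ge1$.

From a configuration of type $\tau$, every block of $n$ steps follows the same edges. It therefore performs the same substitution, replacing each variable by a variable or constant multiplied by an element of $\Gamma$. This substitution has only finitely many powers, because the product along each of its cycles has finite order. So $\tau$ contains a formula $g^js=g^ks$ with $j<k$. Some $s_i$ satisfies that formula, contradicting the choice of the run. ∎

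## 4 Completeness over fragments of arithmetic

The weakest precondition that will be missing is that of the counting loop
$$W:\qquad y:=0;\ \mathbf{do}\,(y=x\to\mathbf{break}\ \mid\ y\ne x\to y:=Sy)$$
for the postcondition $\bot$, where $S$ is the successor. The loop terminates exactly when $x$ is a standard number.

Recall that $I\Sigma_1$, arithmetic with induction for $\Sigma_1$ formulae, is finitely axiomatisable and codes finite sequences [10]. A set of numbers is *inductive* if it contains $0$ and is closed under $S$.

Let $\mathrm{Ref}(z,\sigma)$ be the usual primitive recursive predicate saying that $z$ codes a Herbrand refutation of the sentence $\sigma$. Such a refutation is a propositionally contradictory finite set of instances of the Skolem form of $\sigma$ and of the equality axioms. Pudlák proved that a finitely axiomatised sequential theory proves its own Herbrand consistency on a definable cut. We need the following case.

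**Fact 1** ([15]; see also [10, Section III.3]). *Let $\sigma$ be a sentence of arithmetic, possibly with additional constants, that implies $I\Sigma_1$. There is a formula $J(x)$ such that $\sigma$ proves that $J$ is inductive and downward closed and that no $z\in J$ satisfies $\mathrm{Ref}(z,\sigma)$.*

The next proposition is a form of Visser's small-is-very-small principle [19], and the fixed-point argument is his. He uses the principle to construct models in which the definable cuts intersect in the standard numbers.

**Proposition 4.** *From a sentence $\theta$ as in Fact 1 and a formula $\varphi(x)$, one can compute a sentence $\gamma$ and a formula $J(x)$ such that*

1. *$\theta\land\gamma$ proves that $J$ is inductive and implies $\varphi$;*
2. *if $\theta\land\gamma$ is inconsistent, then $\theta\vdash\bigvee_{i<n}\lnot\varphi(i)$ for some $n\in\mathbb N$.*

*Proof.* By diagonalisation, choose $\gamma$ so that $I\Sigma_1$ proves
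$$\gamma\iff\forall x\,\bigl(\lnot\varphi(x)\Rightarrow\exists z\le x\ \mathrm{Ref}(z,\theta\land\gamma)\bigr).$$
Fact 1, applied to $\theta\land\gamma$, gives a $J$ with the first property. Such a $J$ can be found by searching through proofs.

If $\theta\land\gamma$ is inconsistent, it has a Herbrand refutation with some standard code $n$, and $\theta$ proves that $n$ is such a code. Also $\theta\vdash\lnot\gamma$. So $\theta$ proves that there is a counterexample to $\varphi$ below every refutation, and hence below $n$. ∎

**The model.** Let $U$ be a consistent, finitely axiomatised extension of $I\Sigma_1$ in the language of arithmetic. Add countably many constants, and enumerate the formulae $\varphi_0(x),\varphi_1(x),\dots$ with at most $x$ free. Start with $\theta$ equal to the conjunction of $U$. At stage $s$, do two things.

1. Compute $\gamma$ from $\theta$ and $\varphi_s$, and conjoin it to $\theta$ if the result is consistent.
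2. Take the first constant $c$ occurring in neither $\theta$ nor $\varphi_s$, and conjoin $\varphi_s(c)$ if the result is consistent.

The limit is a complete theory with Henkin witnesses. Let $\mathfrak A$ be its term model. The construction asks only whether sentences are consistent, so the elementary diagram of $\mathfrak A$ is computable from $0'$. Proposition 4 gives the following property.

> $(\ast)$ Every set that is definable in $\mathfrak A$ with parameters and contains $\mathbb N$ contains an inductive set definable with parameters.

**Invariants.** Take any safe system on tuples from $\mathfrak A$ that is definable with parameters. It need not come from a program. For $n$ in $\mathfrak A$, let $X_n$ be the set of endpoints of coded paths from $\mathit{Init}$ with at most $n$ steps. For standard $n$ this is $\mathit{Reach}_n$, so the formula $\varphi(n)$ saying that $X_n$ misses $\mathit{Bad}$ holds on $\mathbb N$.

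By $(\ast)$, $\varphi$ holds on a definable inductive set $J$. A coded path can always be extended by one more step, so $\bigcup_{n\in J}X_n$ is an invariant. We have shown:

> $(\ast\ast)$ Every safe system definable in $\mathfrak A$ with parameters has an invariant definable with parameters.

If the system needs no parameters, neither does the invariant. Let the parameters vary, and take the union of all instances that are invariants. Being an invariant is a first-order condition, and a nonempty union of invariants is an invariant. Thus NRB is complete over $\mathfrak A$.

The invariant can even be written down without the oracle. A triple determines $\varphi$, and so a stage $s$. By ignoring the consistency tests we can list at most $4^s$ possibilities for $\theta$ at that stage. Each gives a candidate $J$, and so a candidate invariant. A formula for the union of those instances of candidates that are invariants is computable from the triple, and it defines an invariant whenever the triple is true.

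**The missing weakest precondition.** Suppose $\rho(x,y)$ were a weakest precondition of $W$ for $\bot$, and put $\nu(x)=\forall y\,\lnot\rho(x,y)$. Then $\nu$ holds on $\mathbb N$. If a formula $\varphi$ holds on $\mathbb N$, then $\{\lnot\varphi(x)\}W\{\bot\}$ is true, so $\nu$ implies $\varphi$. Consequently
$$\mathfrak A\models\forall x\,(\nu(x)\Rightarrow\varphi(x))\quad\text{if and only if}\quad\mathfrak A\models\varphi(n)\text{ for all }n\in\mathbb N.$$
Write $\sigma^\nu$ for a sentence $\sigma$ with its quantifiers restricted to $\nu$. By induction on the number of logical symbols,
$$\mathbb N\models\sigma\quad\text{if and only if}\quad\mathfrak A\models\sigma^\nu. \tag{1}$$
This would make true arithmetic computable from $0'$, which it is not.

**Most completions.** Consider the Stone space of complete extensions of $U$, without extra constants. For each $\varphi(x)$, take the completions that either refute some $\varphi(n)$ or prove that some formula is inductive and implies $\varphi$. They form an open set, which is dense by Proposition 4. The intersection of these sets is comeagre, and the argument for $(\ast\ast)$ gives completeness over the models of any completion in it.

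For each $\nu$, the completions whose models satisfy (1) form a closed set. That set has empty interior, since otherwise one consistent sentence would prove $\sigma^\nu$ for exactly the true $\sigma$. So the completions in which $W$ has a weakest precondition for $\bot$ form a meagre set.

With the lower bound from Theorem 1, this gives:

**Theorem 2 (Completeness without weakest preconditions).** *Let $U$ be a consistent, finitely axiomatised extension of $I\Sigma_1$ in the language of arithmetic. Then $U$ has a model $\mathfrak A$ such that*

1. *NRB is complete over $\mathfrak A$;*
2. *$W$ has no weakest precondition for $\bot$;*
3. *$\mathrm{Th}(\mathfrak A)\equiv_T0'$;*
4. *an algorithm produces from each triple a candidate derivation, which is correct whenever the triple is true.*

*The first two statements hold in the models of comeagrely many completions of $U$.*

The argument also applies to the ring of differences of $\mathfrak A$. Its ordered additive group satisfies Presburger arithmetic, so each linear triple in the language of [4] has the same truth value there as over $\mathbb Z$.

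The theorem fails for full Peano arithmetic (compare [2]). There, induction on an invariant for $\{\lnot\varphi(x)\}W\{\bot\}$ yields $\forall x\,\varphi(x)$. Completeness then forces (1) with $\nu=\top$, so the theory is true arithmetic.

## 5 Completeness over a computable data type

We now turn $\mathfrak A$, with universe $A$, into a computable structure in which every element is the value of a closed term. By Theorem 1, no single program may be able to generate that structure. We will therefore use terms whose evaluation needs more and more registers.

In this section definability allows parameters. Suppose that the universe $Y$ and the relations of a structure $\mathfrak Y$ are definable in $\mathfrak X$, with $Y\subseteq X$. Say that $\mathfrak X$ *reduces to* $\mathfrak Y$ if every $\mathfrak X$-definable subset of $X^k\times Y^n$ has the form
$$\{(\bar x,\bar y):(\pi(\bar x),\bar y)\in V\},$$
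where $\pi:X^k\to Y^m$ is definable in $\mathfrak X$ and $V$ is definable in $\mathfrak Y$. Reductions compose. The case $k=0$ says that $\mathfrak X$ defines no new relations on $Y$.

**A computable successor.** The model $\mathfrak A$ is nonstandard, so $(A,0,S)$ consists of $\mathbb N$ and infinitely many chains like $\mathbb Z$. Two elements lie in the same chain if their difference is a numeral. Otherwise, by $(\ast)$, their difference lies outside some definable inductive set. Searching for both kinds of evidence decides the question from $0'$.

Hence $0'$ computes an isomorphism from $(A,0,S)$ to its obvious computable copy on $\mathbb N\sqcup(\mathbb N\times\mathbb Z)$. Transport $\mathfrak A$ along this isomorphism. Now $S$ is computable, and the elementary diagram is still computable from $0'$.

**Hiding addition and multiplication.** This step is a variant of Marker's extension [14], as used in computable model theory [9]. Let
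$$Z=\{(x,y,x+y,xy):x,y\in A\}.$$
By the limit lemma, membership in $Z$ has a computable approximation that eventually settles on each tuple.

For each $\bar a\in A^4$ build a graph $B_{\bar a}$ in stages. At every stage add two new vertices joined by an edge. If the approximation says $\bar a\in Z$ and there is no isolated vertex, add one. If it says $\bar a\notin Z$ and there is an isolated vertex, join that vertex to a new one. The result is an infinite perfect matching, with one additional isolated vertex exactly when $\bar a\in Z$.

Let $\mathfrak B$ have as its universe $B$ the disjoint union of $A$ and these graphs. Its signature consists of $0$, $S$, adjacency, and operations $p_1,\dots,p_4$ that send $B_{\bar a}$ to the entries of $\bar a$. The $p_i$ are the identity on $A$, and $S$ is the identity off $A$. The structure is computable, since the adjacency of two vertices is settled when the later one is created. Both $A$ and $Z$ are definable in it, and hence so is $\mathfrak A$.

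**Proposition 5.** *$\mathfrak B$ reduces to $\mathfrak A$, and its elementary diagram is computable from $0'$.*

*Proof.* The *pattern* of a tuple $\bar x$ records which entries lie in $A$, which are isolated vertices, and which pairs are equal or adjacent. Let $\pi(\bar x)$ list a numeral for the pattern and all the $p_i(x_j)$. Tuples with the same image under $\pi$ are related by an automorphism that fixes $A$ pointwise.

Take a formula $\chi(\bar x,\bar y)$ with $\bar y$ ranging over $A$, counting any parameters among the $\bar x$. It is equivalent to $(\pi(\bar x),\bar y)\in V$, where
$$V=\{(\pi(\bar x'),\bar y):\mathfrak B\models\chi(\bar x',\bar y)\}.$$
This relation is definable in $\mathfrak A$, because $\mathfrak B$ is isomorphic over $A$ to a structure definable in $\mathfrak A$. Indeed, represent $B_{\bar a}$ by $\{\bar a\}\times A$ with $2z$ joined to $2z+1$, together with one more point if $\bar a\in Z$.

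The formula for $V$ is computable from $\chi$, and $\pi$ is computable from $0'$. This gives the second claim. ∎

**Generating the elements.** Let $L$ be a new copy of the standard natural numbers, whose zero is named by a constant $o$. Put $t_i=2^{2^i}\in L$ and $T=\{t_i:i\in\mathbb N\}$. Let $b_0,b_1,\dots$ enumerate $B$ computably and without repetition.

The structure $\mathfrak D$ has universe $D=B\sqcup L$. It has the signature of $\mathfrak B$, with the unary operations extended by the identity on $L$, together with $o$ and two operations
$$\mathit{up}(n,\lfloor n/2\rfloor)=n+1\quad(n\in L),\qquad\mathit{val}(t_i)=b_i.$$
Both take the value $o$ on all other arguments. The operation $\mathit{up}$ comes from work on the unwinding of programs; see Kfoury [11].

The structure $\mathfrak D$ is computable, and every element is the value of a closed term. Parameters therefore make no difference to definability in it.

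Let $\mathfrak L$ be $L$ with relations for zero, successor, halving and $T$. The set $L$ is the range of $\mathit{up}$. It follows that $\mathfrak D$ is interdefinable with the two-sorted structure made of $\mathfrak L$, $\mathfrak B$ and the bijection $\mathit{val}:T\to B$.

We use two known results about $\mathfrak L$. First, its theory is decidable, since it is definable in $(\mathbb N,+,x\mapsto2^x)$, whose theory is decidable by Semenov [17]. Second, Gaifman's locality theorem [7] gives for each formula a radius $r$ such that tuples with isomorphic $r$-neighbourhoods agree on that formula. Distance is measured in the graph in which the neighbours of $n$ are $n\pm1$, $\lfloor n/2\rfloor$, $2n$ and $2n+1$.

**Proposition 6.** *Let $X\subseteq L^k\times T^n$ be definable in $\mathfrak L$. There are a definable map $\tau:L^k\to T^m$ and a finite definable partition of $L^k$ such that, on each piece, $(\bar x,\bar y)\in X$ is a Boolean combination of equations among the entries of $\tau(\bar x)$ and $\bar y$.*

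*Proof.* Let $r$ be a locality radius for $X$. For large $t\in T$, each point within distance $r$ of $t$ is uniquely of the form $2^jt+d$ with $|j|\le r$ and $|d|<2^r$. Successor and halving act on the pairs $(j,d)$ independently of $t$, and $t$ is the only member of $T$ among these points. The same holds for the radius $2r+1$. So there is a finite set $T_0\subseteq T$ such that the other points of $T$ have isomorphic $r$-neighbourhoods and each lies at distance more than $2r+1$ from the rest of $T$.

Let $\tau(\bar x)$ list $T_0$ and the points of $T$ within distance $2r+1$ of $\bar x$. To obtain a definable list, apply to the entries of $\bar x$ every composite of at most $2r+1$ neighbour functions, and replace results outside $T$ by $t_0$. Partition $L^k$ by the isomorphism type of the $r$-neighbourhood of $(\bar x,\tau(\bar x))$. The degree is bounded, so this is a finite definable partition.

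An entry of $\bar y$ that is not listed in $\tau(\bar x)$ has the common neighbourhood just described. That neighbourhood neither meets nor adjoins the neighbourhood of any different entry of $(\bar x,\tau(\bar x),\bar y)$. Hence the piece and the equations determine the neighbourhood of the whole tuple, and with it membership in $X$. ∎

**Proposition 7.** *$\mathfrak D$ reduces to $\mathfrak A$, and $\mathrm{Th}(\mathfrak D)\le_T0'$.*

*Proof.* We claim that every formula of the two-sorted structure, with $\bar x$ in $L$ and $\bar y$ in $B$, is equivalent to a finite disjunction of formulae
$$\theta(\bar x)\land\psi(\mathit{val}\,\tau(\bar x),\bar y).$$
Here $\theta$ is a formula of $\mathfrak L$, $\tau$ is an $\mathfrak L$-definable map into a power of $T$, and $\psi$ is a formula of $\mathfrak B$.

Atomic formulae have this form, and it is preserved by Boolean operations and by existential quantifiers over $B$. Applying a quantifier $\exists x\in L$ to one disjunct gives
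$$\exists\bar t\in T^m\ \bigl[\,\exists x\,(\theta(\bar x,x)\land\tau(\bar x,x)=\bar t\,)\ \land\ \psi(\mathit{val}\,\bar t,\bar y)\,\bigr].$$
By Proposition 6, on each piece of a finite partition the first conjunct is a Boolean combination of equations among $\bar t$ and some $\tau'(\bar x)$. Since $\mathit{val}$ is a bijection from $T$ to $B$, these equations and the quantifier over $\bar t$ can be transferred to $\mathfrak B$. This proves the claim.

For a tuple from $D$, distinguish cases according to which entries lie in $L$. Let $\pi$ record the case and the truth values of the formulae $\theta$ by a numeral. Let it also list the entries in $B$ and the values $\mathit{val}\,\tau$, padded with zeros. This reduces $\mathfrak D$ to $\mathfrak B$, and so to $\mathfrak A$.

The translation is effective. The output of Proposition 6 can be found by search, because its correctness is a sentence of the decidable theory of $\mathfrak L$. A sentence about $\mathfrak D$ thus becomes finitely many questions about the elementary diagram of $\mathfrak B$, and Proposition 5 applies. ∎

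**What a program can reach.** Consider $k$ registers, each of which is empty or holds a number. A *move* rewrites one register. It may empty the register, write $0$, copy a number already held, or write $n+1$ provided that $n$ and $\lfloor n/2\rfloor$ are both held. A *play* is a finite sequence of positions linked by moves.

**Proposition 8.** *For every $k$ there is an $\ell$ such that each number held during a play has the form $a+d$, where $0\le d<\ell$ and $a$ is $0$ or is held at the start.*

*Proof.* By induction on $j$ we find $\ell_j$ with the following property, for every $m$. If at most $j$ registers at a time hold numbers $\le m$ during a play, then the numbers $\le m$ held in that play do not include $\ell_j$ consecutive ones.

Take $\ell_0=1$. For $j>0$, suppose that $\ell_j$ consecutive numbers are held, the greatest being $b\le m$. At least $(\ell_j-1)/2$ of them exceed $b/2$, and at most $j$ of them are held at the start. So, if $\ell_j$ is large enough, they include an interval $[u,v]$ above $b/2$, with $v-u=2\ell_{j-1}$, none of whose members is held at the start.

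Consider the first position in which $v$ is held, and the last earlier position in which no member of $[u,v]$ is held. Take the subplay that starts just after the latter and ends at the former. Throughout it some register holds a member of $[u,v]$, so at most $j-1$ registers hold numbers $\le b/2$.

Working down from $v$, each of $v,v-1,\dots,u+1$ must be produced from its predecessor, by a move made from a position of the subplay. So $\lfloor n/2\rfloor$ is held in the subplay for every $u\le n<v$. This gives at least $\ell_{j-1}$ consecutive numbers $\le b/2$, contrary to the induction hypothesis.

Finally, if a held number is neither $0$ nor held at the start, then its predecessor is also held at some time. So $\ell=\ell_k$ suffices. ∎

**Completeness.** Take a true triple over $\mathfrak D$. If terms are evaluated one operation at a time in extra registers, the values in $L$ follow a play. A value in $B\setminus A$ is either an initial value or the result of $\mathit{val}$. By Proposition 8 there are definable functions $H_1,\dots,H_N$ of the initial state $s$ such that every value in every run from $s$ lies in
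$$A\cup\{H_1(s),\dots,H_N(s)\}.$$
These functions list the entries of $s$, the numbers $a+d$, and the images of those numbers under $\mathit{val}$.

Relative to $s$, a configuration with such values can be coded by a tuple $\bar y$ from $A$ of fixed length. The tuple gives the node and, for each variable, either its value in $A$ or an index among $1,\dots,N$. Write $\langle s,\bar y\rangle$ for the configuration coded, and define three relations on valid codes.

- $\mathit{Init}^*(s,\bar y)$ says that $s$ satisfies the precondition and $\langle s,\bar y\rangle$ is the entry configuration with state $s$.
- $\mathit{Step}^*(s,\bar y,\bar y')$ says that $\langle s,\bar y\rangle\to\langle s,\bar y'\rangle$.
- $\mathit{Bad}^*(s,\bar y)$ says that $\langle s,\bar y\rangle$ is in $\mathit{Bad}$ or has a successor with no code relative to $s$.

For each $s$ these form a safe system. By Proposition 7, all three depend on $s$ only through one definable map $\pi(s)\in A^m$, by way of relations definable in $\mathfrak A$. The range of $\pi$ is also definable in $\mathfrak A$.

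We therefore have a safe system, definable in $\mathfrak A$, on pairs $(\bar z,\bar y)$ with $\bar z$ in the range of $\pi$. Its steps leave $\bar z$ unchanged. By $(\ast\ast)$ it has a definable invariant $I^*$. The set
$$I=\{\langle s,\bar y\rangle:(\pi(s),\bar y)\in I^*\}$$
is definable in $\mathfrak D$, contains $\mathit{Init}$ and misses $\mathit{Bad}$. It is closed under steps, because avoiding $\mathit{Bad}^*$ guarantees that every successor has a code. So the triple is derivable.

The argument leading to (1) applies to $\mathfrak D$, using its defined addition and multiplication on $A$. Since $\mathrm{Th}(\mathfrak D)\le_T0'$, the loop $W$ has no weakest precondition for $\bot$. That loop also shows that $\mathfrak D$ is unbounded, so Theorem 1 gives $0'\le_T\mathrm{Th}(\mathfrak D)$. We have proved:

**Theorem 3 (A complete, inexpressive data type).** *There is an unbounded computable structure $\mathfrak D$ of finite signature, each of whose elements is the value of a closed term, such that*

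1. *NRB is complete over $\mathfrak D$ for all the programs of Table 1;*
2. *$W$ has no weakest precondition for $\bot$, so no structure elementarily equivalent to $\mathfrak D$ is expressive;*
3. *$\mathrm{Th}(\mathfrak D)\equiv_T0'$, the least degree possible for an unbounded structure over which NRB is complete.*

Theorems 2 and 3 hold for Hoare's logic too. Its derivations likewise correspond to definable invariants, and $W$ is a while-program with a quantifier-free test.

The structure $\mathfrak D$ also marks a limit of Theorem 1. Add the definable successor of $L$ as an operation. A program now generates the structure, and $W$ still has no weakest precondition, so completeness is lost. An assignment of an arbitrary value, followed by a guard, simulates the new operation. Thus completeness for deterministic programs need not extend to programs with such assignments.

## 6 Summary

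Over unbounded structures, conditions (S) and (C) characterise the completeness of NRB, and finite nondeterministic choice makes no difference to it. Over other structures it can make a difference. Weakest preconditions are necessary for completeness when the structure is unbounded and a program generates it. They are not necessary in general, even for computable, finitely generated data types, and the oracle can then be as weak as the halting problem.

## References

1. J. A. Bergstra and J. Tiuryn. PC-compactness, a necessary condition for the existence of sound and complete logics of partial correctness. In *Logics of Programs 1983*, LNCS 164. Springer, 1984.
2. J. A. Bergstra and J. V. Tucker. Expressiveness and the completeness of Hoare's logic. *J. Comput. System Sci.* 25, 1982.
3. J. A. Bergstra and J. V. Tucker. Two theorems about the completeness of Hoare's logic. *Inform. Process. Lett.* 15, 1982.
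4. P. T. Breuer and S. J. Pickin. Soundness and completeness of the NRB verification logic. arXiv:1306.5585, 2013.
5. S. A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM J. Comput.* 7, 1978.
6. R. W. Floyd. Assigning meanings to programs. In *Proc. Symposia in Applied Mathematics* 19. AMS, 1967.
7. H. Gaifman. On local and non-local properties. In *Proc. Herbrand Symposium, Logic Colloquium '81*. North-Holland, 1982.
8. E. S. Golod. On nil-algebras and finitely approximable $p$-groups. *Izv. Akad. Nauk SSSR Ser. Mat.* 28, 1964.
9. S. S. Goncharov and B. Khoussainov. Complexity of categorical theories with computable models. *Algebra and Logic* 43, 2004.
10. P. Hájek and P. Pudlák. *Metamathematics of First-Order Arithmetic*. Springer, 1993.
11. A. J. Kfoury. Definability by programs in first-order structures. *Theoret. Comput. Sci.* 25, 1983.
12. D. Leivant. A foundational characterization of Hoare logic. arXiv:2605.13944, 2026.
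13. R. J. Lipton. A necessary and sufficient condition for the existence of Hoare logics. In *Proc. 18th FOCS*, 1977.
14. D. Marker. Non $\Sigma_n$ axiomatizable almost strongly minimal theories. *J. Symbolic Logic* 54, 1989.
15. P. Pudlák. Cuts, consistency statements and interpretations. *J. Symbolic Logic* 50, 1985.
16. M. Rodríguez-Artalejo. Some questions about expressiveness and relative completeness in Hoare's logic. *Theoret. Comput. Sci.* 39, 1985.
17. A. L. Semenov. Logical theories of one-place functions on the set of natural numbers. *Math. USSR Izvestiya* 22, 1984.
18. A. P. Stolboushkin and M. A. Taitslin. Deterministic dynamic logic is strictly weaker than dynamic logic. *Information and Control* 57, 1983.
19. A. Visser. The small-is-very-small principle. *Math. Logic Quarterly* 65, 2019. arXiv:1805.01178.
20. M. Wand. A new incompleteness result for Hoare's system. *J. ACM* 25, 1978.
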